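\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\KL}{K{\L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Adaptive Restart with a Margin:\\ Optimal Nonconvex Acceleration under Flexible Restart Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In practice, Nesterov's method is restarted when the function value increases or the momentum points uphill. We show that these two tests, each given a fixed margin, make the method optimal for smooth nonconvex optimization. The result covers every restart scheme that enforces the two tests and does not restart while the gradient is nearly constant. Each such scheme 1) reaches an iterate with gradient norm below $\epsilon$ in $O(\epsilon^{-7/4})$ iterations when the Hessian is Lipschitz, without using $\epsilon$ or any estimate of the Hessian's regularity; 2) has iterates of finite length under the Kurdyka-{\L}ojasiewicz property; and 3) improves the classical rates under that property, with a local linear rate $\exp(-ck\sqrt{\mu/L})$ for an unknown Polyak-{\L}ojasiewicz constant $\mu$. Without the margin, the same tests need $\Omega(\epsilon^{-2})$ iterations, already in one dimension. The proof rests on a signed potential that decreases at every restart and so prevents restarts from recurring too often.
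\end{abstract}

\section{Introduction}
Gradient algorithms with momentum are a standard tool for training nonconvex models. Momentum builds up speed along flat directions, but it also overshoots, and the usual remedy is to reset it from time to time. The best-known reset rules are the function scheme and the gradient scheme of O'Donoghue and Cand\`es \cite{OC15}. They inspect only the latest step and need no tuning.

Zhou, Wang, Ji, Liang and Tarokh \cite{ZWJLT20} asked what can be proved about such rules in nonconvex optimization. They proposed APG-restart, which tolerates an arbitrary restart schedule, and gave global rates as well as rates under the Kurdyka-{\L}ojasiewicz (\KL) property. In their experiments, adaptive schemes generally beat fixed schedules. Their rates, however, are those of gradient descent, and this is inherent in the method. Its stepsizes are at most $1/(4L)$, where $L$ is the Lipschitz constant of the gradient. It therefore needs order $L\Delta/\epsilon^2$ iterations to descend by $\Delta$ along a linear piece of slope $\epsilon$. This leaves three issues.

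{\em (a)} When the Hessian is Lipschitz, the optimal deterministic complexity is of order $\epsilon^{-7/4}$ \cite{LL23,Zhou26}. The restart rules known to attain it are built around the Hessian's Lipschitz constant or an estimate of it. It has been unclear whether the simple tests used in practice give any speedup. {\em (b)} Those analyses each treat one rule, whereas the preferred rule varies from problem to problem. One would like to know which rules accelerate. {\em (c)} Those analyses certify an average of the iterates. One would like accelerated rates for the iterates themselves, together with their convergence.

The main difficulty is that an adaptive test may fire too often. A small oscillating component can trigger a restart before any speed has been gained along the flat directions. If this keeps happening, the method is no faster than gradient descent. We prove that it cannot keep happening.

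\subsection{Our Contributions}
We study Nesterov's method with its standard stepsize and momentum (Algorithm~\ref{alg}). We call a restart scheme {\em admissible} if it restarts whenever the function test or the gradient test fails by a fixed margin, and never restarts before the gradient has changed by a fixed fraction (Definition~\ref{def:adm}).
\begin{itemize}[leftmargin=*,topsep=2pt]
\item Every admissible scheme finds an iterate with $\|\nabla f(x_k)\|<\epsilon$ within
\[
O\big(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}+\sqrt{L\Delta}/\epsilon\big)
\]
iterations, where $\Delta$ is the initial gap and $\rho$ is the Lipschitz constant of the Hessian. The bound is dimension-free, has no logarithmic factor, and is optimal among deterministic first-order methods. The same run adapts to any modulus of continuity that the Hessian has around the trajectory (Theorem~\ref{thm:global}).
\item Under the \KL{} property, the iterates have finite length and converge to a critical point (Theorem~\ref{thm:conv}).
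\item The asymptotic rates improve on those of gradient descent (Theorems~\ref{thm:value} and~\ref{thm:var}). For a Lipschitz Hessian and \KL{} parameter $\theta\le 1/3$, the rate $k^{-1/(1-2\theta)}$ becomes $k^{-4/(3-7\theta)}$. For $\theta=1/2$ and any $C^2$ function, the local rate depends on $\sqrt{\mu/L}$ instead of $\mu/L$.
\item With zero margin the worst-case speedup disappears: the classical tests need $\Omega(L\Delta/\epsilon^2)$ iterations on a smooth function of one variable (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Works}
\paragraph{Gradient algorithms with momentum and restart:}
Adaptive restart was introduced in \cite{OC15}, and further tests appear in \cite{GB14,SBC16}. Linear convergence of the gradient scheme on strongly convex problems is studied in \cite{BCLS26}. For nonconvex problems, \cite{LZLV17} rejects an extrapolation that increases the objective, and \cite{ZWJLT20} allows arbitrary schedules. Restarting when an angle condition fails is a familiar safeguard for conjugate gradient methods; see \cite{CR22} for a complexity analysis. To our knowledge, no earlier result shows that tests of this kind give Nesterov's method the optimal nonconvex complexity.

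\paragraph{Acceleration in nonconvex optimization:}
The exponent $7/4$ itself is not new. It was obtained up to logarithms with negative curvature steps \cite{CDHS17,JNJ18}. Li and Lin \cite{LL23} removed the logarithm with a restart threshold that depends on $\rho$ and $\epsilon$. The closest works are those of Marumo and Takeda \cite{MT24,MT25}. They estimate the Lipschitz or H\"older constant of the Hessian online, restart according to the estimate, and certify averaged points. They also estimate $L$, which we take as known. Other recent approaches include \cite{HADHRW26,US26}, and the matching lower bound is due to D.~Zhou \cite{Zhou26}. Like \cite{JNJ18,LL23}, we freeze the Hessian over a stretch of iterations and work in its eigenbasis. The new step is to control the number and the lengths of the restart periods in that stretch.

\paragraph{Nonconvex optimization under the \KL{} property:}
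Our function test is the strong descent condition of Absil, Mahony and Andrews \cite{AMA05}, and Theorem~\ref{thm:conv} follows by their argument. The classical \KL{} rates are due to \cite{AB09}. Without regularity of the Hessian, the worst-case rates of gradient descent under such inequalities cannot be improved \cite{YFL23,MKT26}. Local acceleration for nonconvex problems is proved in \cite{KW24,GW24}, with momentum tuned to the local geometry.

\section{Preliminaries}
Vectors carry the Euclidean norm and matrices the operator norm. We measure the regularity of the Hessian as follows.

\begin{definition}[Hessian modulus]
For $f\in C^2(\RR^d)$, $A\subseteq\RR^d$ and $r\ge0$, let
\[
\omega_A(r):=\sup\big\{\|\nabla^2f(u)-\nabla^2f(x)\|:\ x\in A,\ \|u-x\|\le r\big\}.
\]
The Hessian is $(\rho,\nu)$-H\"older, with $\nu\in(0,1]$, if $\omega_{\RR^d}(r)\le\rho r^\nu$ for all $r$. It is $\rho$-Lipschitz if this holds with $\nu=1$.
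\end{definition}

\begin{definition}[\KL{} property]
The function $f$ has the \KL{} property at a critical point $x^*$, with parameters $\theta\in(0,\frac12]$ and $\mu>0$, if
\begin{equation}\label{eq:KL}
\|\nabla f(x)\|^2\ge 2\mu\,\big(f(x)-f(x^*)\big)^{2-2\theta}
\end{equation}
for all $x$ near $x^*$ with $f(x)>f(x^*)$.
\end{definition}

The parameter $\theta$ is the one used in \cite{ZWJLT20}. The case $\theta=\frac12$ is the local Polyak-{\L}ojasiewicz inequality, and it is implied by any larger value of $\theta$. Real analytic and $C^1$ semialgebraic functions have the property at every critical point.

\section{Adaptive Restart with a Margin for Nonconvex Optimization}
We consider the problem
\begin{equation}
\min_{x\in\RR^d} f(x). \tag{P}
\end{equation}
There is no nonsmooth term, because constraints bring back an $\Omega(\epsilon^{-2})$ barrier even under higher-order smoothness \cite{Barrier26}.

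\begin{assum}\label{as:f}
The function $f$ is twice continuously differentiable, $\|\nabla^2f(x)\|\le L$ for all $x$, and $f^*:=\inf f>-\infty$.
\end{assum}

\begin{algorithm}[H]
\caption{Nesterov's method with restart}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialize:} $x_0=y_0\in\RR^d$ and the counter $j=0$.
\FOR{$k=0,1,\ldots$}
\STATE $g_k=\nabla f(x_k)$; stop if $g_k=0$.
\STATE $y_{k+1}=x_k-g_k/L$.
\STATE $z_{k+1}=y_{k+1}+\frac{j}{j+3}(y_{k+1}-y_k)$.
\IF{the scheme calls for a restart}
\STATE $x_{k+1}=y_{k+1}$ and $j\leftarrow0$.
\ELSE
\STATE $x_{k+1}=z_{k+1}$ and $j\leftarrow j+1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The restarts divide the iterations into {\em periods}. Period $t$ consists of the iterations $Q_t,\ldots,Q_{t+1}-1$. It begins with $x_{Q_t}=y_{Q_t}$, ends with a restart, and has length $q_t=Q_{t+1}-Q_t$. The last period may never end.

\paragraph{Restart with a margin:}
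Fix $\sigma\in(0,\frac12]$ and consider the two conditions
\begin{align}
\inner{-g_k}{x_k-y_k}&\ge\sigma\|g_k\|\,\|x_k-y_k\|, \tag{G}\\
f(x_k)-f(z_{k+1})&\ge\sigma\|g_k\|\,\|z_{k+1}-x_k\|. \tag{F}
\end{align}
For $\sigma=0$ they say that the momentum does not point uphill and that the function value does not increase. The {\em margin scheme} restarts exactly when (G) or (F) fails. It costs one gradient and at most two function values per iteration. Its only parameter is the dimensionless number $\sigma$, and any fixed value will do.

\paragraph{Flexible restart scheduling:}
Our results hold for a much larger class of schemes.

\begin{definition}[Admissible scheme]\label{def:adm}
Let $\sigma\in(0,\frac12]$ and $\gamma\in(0,\frac14]$. A restart scheme is {\em admissible} if:
\begin{enumerate}[label=(R\arabic*),topsep=2pt]
\item it restarts whenever (G) or (F) fails;
\item it restarts at an iteration $k$ of period $t$ only if $\|\nabla f(u)-g_{Q_t}\|>\gamma\|g_{Q_t}\|$ for some $u$ in the convex hull of $\{x_i,y_{i+1},z_{i+1}:Q_t\le i\le k\}$.
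\end{enumerate}
\end{definition}

Condition (R2) never has to be checked during a run. It only excludes restarts while $f$ still looks linear. Between the two conditions, the decision to restart may be arbitrary, even adversarial.

\begin{prop}\label{prop:adm}
The margin scheme is admissible with $\gamma=\frac14$. It remains so if one also restarts under any of the three classical conditions in Table~\ref{tab}, or when $\|g_k-g_{Q_t}\|>\frac14\|g_{Q_t}\|$.
\end{prop}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Restart scheme & Restart whenever & Worst-case complexity\\
\midrule
Function value \cite{OC15} & $f(y_{k+1})>f(y_k)$ & $\Omega(\epsilon^{-2})$, Theorem~\ref{thm:lower}\\
Gradient \cite{OC15} & $\inner{g_k}{y_{k+1}-y_k}>0$ & $\Omega(\epsilon^{-2})$, Theorem~\ref{thm:lower}\\
Extrapolation check \cite{LZLV17} & $f(z_{k+1})>f(y_{k+1})$ & $\Omega(\epsilon^{-2})$, Theorem~\ref{thm:lower}\\
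Margin, alone or with any of the above & (G) or (F) fails & $O(\epsilon^{-7/4})$, Theorem~\ref{thm:global}\\
\bottomrule
\end{tabular}
\caption{Restart conditions for Algorithm~\ref{alg} on functions with Lipschitz gradient and Hessian.}\label{tab}
\end{table}

\section{Convergence Analysis}
Throughout this section, Assumption~\ref{as:f} holds and Algorithm~\ref{alg} is run with an admissible scheme. The letters $c,C$ denote positive constants that depend only on $\sigma$ and $\gamma$. All proofs are in the appendix.

A {\em window} is a set $I=\{a,\ldots,b-1\}$ of consecutive iterations, and its {\em decrease} is $S_I:=f(x_a)-f(x_b)$. It is an {\em $\epsilon$-window} if $\|g_k\|\ge\epsilon$ for all $k\in I$. We first show that a restart never comes too late.

\begin{lemma}[Dynamic within a period]\label{lem:within}
Every iteration satisfies
\begin{equation}\label{eq:descent}
f(x_k)-f(x_{k+1})\ge\sigma\|g_k\|\,\|x_{k+1}-x_k\|\ge\frac{\sigma}{L}\|g_k\|^2 .
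\end{equation}
Every $\epsilon$-window $I$ that lies within one period satisfies
\begin{equation}\label{eq:quadratic}
S_I\ge\frac{\sigma^2\epsilon^2|I|^2}{32L}.
\end{equation}
\end{lemma}

Thus the decrease within a period is quadratic in its length, whereas gradient descent guarantees only a linear decrease. The next lemma is the core of the paper. It shows that the quadratic law survives the restarts as long as the Hessian changes little.

\begin{lemma}[Dynamic across periods]\label{lem:across}
There is $c_1\in(0,\frac12]$, depending only on $\gamma$, with the following property. Let $I$ be an $\epsilon$-window that starts at iteration $a$. Put $R:=S_I/(\sigma\epsilon)$ and suppose that
\begin{equation}\label{eq:coherent}
R\,\omega_{\{x_a\}}(2R)\le c_1\epsilon .
\end{equation}
Let $\Pi_+$ and $\Pi_-$ project onto the eigenspaces of $\nabla^2f(x_a)$ with nonnegative and negative eigenvalues, respectively, and define
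\[
\Psi_t:=\|\Pi_+g_{Q_t}\|^2-\|\Pi_-g_{Q_t}\|^2,\qquad
\Gamma_t^2:=\epsilon^2+\|\Pi_+g_{Q_{t+1}}\|^2+\|\Pi_-g_{Q_t}\|^2 .
\]
Then every period $t$ contained in $I$ satisfies
\begin{equation}\label{eq:two}
\Psi_t-\Psi_{t+1}\ge c\,\Gamma_t^2,\qquad f(x_{Q_t})-f(x_{Q_{t+1}})\ge c\,q_t^2\,\Gamma_t^2/L .
\end{equation}
Consequently,
\begin{equation}\label{eq:window}
|I|\le C\sqrt{LS_I}/\epsilon .
\end{equation}
\end{lemma}

The reason for \eqref{eq:two} is as follows. By (R2), a restart requires the gradient to change by a fixed fraction. Along directions of positive curvature, such a change shrinks the gradient. Along directions of negative curvature, it enlarges the gradient. The norm of the gradient may thus move either way, but the signed quantity $\Psi_t$ always falls. It follows that only a bounded number of restarts can occur at each dyadic scale of $\Gamma_t$. The second inequality in \eqref{eq:two} shows that the periods at larger scales are geometrically shorter, which is why no logarithm appears.

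Cutting a run into windows that satisfy \eqref{eq:coherent} gives our main result.

\begin{thm}[Global convergence rate]\label{thm:global}
Let $I$ be an $\epsilon$-window and $A:=\{x_k:k\in I\}$. For every $r>0$ with $r\,\omega_A(r)\le\epsilon$,
\begin{equation}\label{eq:general}
|I|\le C\sqrt L\,\Big(\frac{S_I}{\sqrt{\epsilon^3r}}+\frac{\sqrt{S_I}}{\epsilon}\Big).
\end{equation}
In particular, let $\Delta:=f(x_0)-f^*$ and let the Hessian be $(\rho,\nu)$-H\"older. Then $\|\nabla f(x_k)\|<\epsilon$ for some
\begin{equation}\label{eq:holder}
k\le C\Big(\Delta L^{\frac12}\rho^{\frac1{2+2\nu}}\,\epsilon^{-\frac{4+3\nu}{2+2\nu}}+\frac{\sqrt{L\Delta}}{\epsilon}\Big).
\end{equation}
For a $\rho$-Lipschitz Hessian, the first term is $\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$.
\end{thm}

For $\nu=1$ and small $\epsilon$, the first term matches the lower bound of \cite{Zhou26} for deterministic first-order methods. The second term is necessary even for convex quadratics \cite{CDHS21}. Since the algorithm uses none of $\epsilon,\rho,\nu,\Delta$, one run satisfies \eqref{eq:holder} for all accuracies and all valid pairs $(\rho,\nu)$.

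Theorem~\ref{thm:global} applies to every window of the run and concerns the iterates themselves. It can therefore be combined with the \KL{} property. In the rest of this section we suppose that the algorithm does not stop at an exact critical point.

\begin{assum}\label{as:KL}
The set $\{x:f(x)\le f(x_0)\}$ is compact, and $f$ has the \KL{} property at each of its critical points.
\end{assum}

\begin{thm}[Variable convergence]\label{thm:conv}
Under Assumption~\ref{as:KL}, $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ and $y_k$ converge to the same critical point $x^*$.
\end{thm}

Let $\theta,\mu$ be \KL{} parameters at $x^*$, and write $\Delta_k:=f(x_k)-f(x^*)$.

\begin{thm}[Convergence rate of function value]\label{thm:value}
Let Assumption~\ref{as:KL} hold.
\begin{enumerate}[leftmargin=*,topsep=2pt]
\item If $\theta=\frac12$, then there is $k_0$ such that, for all $k\ge k_0$,
\[
\Delta_k\le2\Delta_{k_0}\exp\big(-c\sqrt{\mu/L}\,(k-k_0)\big).
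\]
\item If $\theta<\frac12$ and the Hessian is H\"older with exponent $\nu$ near $x^*$, then $\Delta_k=O(k^{-\kappa})$, where
\[
\kappa=\frac{2}{1-2\theta}\ \text{ if }\theta\ge\frac1{2+\nu},\qquad
\kappa=\frac{2+2\nu}{2+\nu-(4+3\nu)\theta}\ \text{ if }\theta<\frac1{2+\nu}.
\]
\end{enumerate}
\end{thm}

\begin{thm}[Convergence rate of variable]\label{thm:var}
In the two cases of Theorem~\ref{thm:value}, respectively,
\[
\|x_k-x^*\|=O\big(\exp(-c\sqrt{\mu/L}\,k)\big)\qquad\text{and}\qquad\|x_k-x^*\|=O(k^{-\theta\kappa}).
\]
\end{thm}

These rates count iterations, not restart periods. The exponent $\kappa$ always exceeds the exponent $1/(1-2\theta)$ of \cite{AB09,ZWJLT20}. For example, when $\theta=\frac14$ and $\nu=1$, the rate $k^{-2}$ improves to $k^{-16/5}$. The linear rate needs only continuity of the Hessian. It does not require $x^*$ to be isolated or $f$ to be locally convex.

\section{Necessity of the Margin}
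Condition (R2) cannot be dropped, since restarting at every iteration gives gradient descent. The next result shows that the margin in (R1) cannot be dropped either. The example is built by interpolation, in the manner of \cite{CGT10}.

\begin{thm}[No acceleration without a margin]\label{thm:lower}
Fix $L,\rho,\Delta>0$. For all sufficiently small $\epsilon>0$, there is a coercive $f\in C^\infty(\RR)$ with $|f''|\le L$, $|f'''|\le\rho$ and $f(0)-\inf f\le\Delta$ that has the following property. Run Algorithm~\ref{alg} from $x_0=0$ with any combination of the three classical conditions in Table~\ref{tab} and the tests (G), (F) with $\sigma=0$. Then
\[
|f'(x_k)|=|f'(y_k)|=\epsilon\qquad\text{for all }k<\lfloor L\Delta/(6\epsilon^2)\rfloor .
\]
\end{thm}

In this example, the method takes longer and longer steps that each decrease $f$ only slightly, and the classical tests accept all of them. Test (F) with a positive margin rejects such steps.

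\section{Conclusion}
A fixed margin in the two standard restart tests is enough to give Nesterov's method the optimal nonconvex complexity, convergent iterates and accelerated \KL{} rates. The guarantee holds for every scheme that satisfies (R1) and (R2), and it fails when the margin is zero. Our analysis assumes that an upper bound $L$ is known, and we have not optimized the constants. We do not know whether test (F) alone suffices, or whether the \KL{} exponent for $\theta<1/(2+\nu)$ can be improved.

\appendix

\section{Proofs of Proposition~\ref{prop:adm} and Lemma~\ref{lem:within}}
Replacing $f$ by $f/L$ changes neither the iterates nor the restart conditions. We therefore take $L=1$ in all appendices except Appendix~\ref{app:KL}. Write
\[
\beta_j:=\frac{j}{j+3},\qquad p_k:=x_k-y_k,\qquad v_k:=y_{k+1}-y_k=p_k-g_k,\qquad d_k:=x_{k+1}-x_k .
\]
If iteration $k$ has counter $j$ and does not restart, then $p_{k+1}=\beta_jv_k$ and $d_k=\beta_jv_k-g_k$. If it restarts, then $p_{k+1}=0$ and $d_k=-g_k$. We use two elementary facts. First, $1-\beta_j^2\ge1-\beta_j\ge1/(j+1)$. Second, by induction, for $s\ge0$,
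\begin{equation}\label{eq:rec}
u_0\ge s\ \text{ and }\ u_i\ge\beta_{i-1}u_{i-1}+s\ \ (i\ge1)\qquad\Longrightarrow\qquad u_i\ge s(i+3)/4 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Condition (R1) holds by definition. For (R2), suppose that $\|\nabla f(u)-g_{Q_t}\|\le\frac14\|g_{Q_t}\|$ on the whole convex hull. We show that none of the listed conditions calls for a restart. This is immediate for the last one.

All gradients on the hull lie in the convex cone $K$ with axis $g_{Q_t}$ and half-angle $\arcsin\frac14$. Any $u,u'\in K$ satisfy $\inner{u}{u'}\ge\frac78\|u\|\|u'\|$. The vectors $y_k-x_k$, $y_k-y_{k+1}$, $y_{k+1}-z_{k+1}$ and $x_k-z_{k+1}$ are nonnegative combinations of $g_{Q_t},\ldots,g_k$, so they lie in $K$. This gives (G) and $\inner{g_k}{y_{k+1}-y_k}\le0$. Integrating along segments gives $f(z_{k+1})\le f(y_{k+1})\le f(y_k)$ and
\[
f(x_k)-f(z_{k+1})\ge\tfrac78\cdot\tfrac34\|g_{Q_t}\|\,\|z_{k+1}-x_k\|\ge\tfrac{21}{40}\|g_k\|\,\|z_{k+1}-x_k\| .
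\]
Since $\sigma\le\frac12$, (F) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:within}]
At a restart, $d_k=-g_k$ and $f$ decreases by at least $\frac12\|g_k\|^2$, so \eqref{eq:descent} holds.

At any other iteration, (G) and (F) hold. By (G),
\[
\|v_k\|^2=\|p_k\|^2+2\inner{-g_k}{p_k}+\|g_k\|^2\ge(\|p_k\|+\sigma\|g_k\|)^2,\qquad \inner{-g_k}{v_k}\ge0 .
\]
The second inequality gives $\|d_k\|^2\ge\beta_j^2\|v_k\|^2+\|g_k\|^2$. Moreover, $\beta_j\ge\frac14$ for $j\ge1$, while $d_k=v_k$ for $j=0$. Hence every iteration without a restart satisfies
\begin{equation}\label{eq:speed}
\|v_k\|\ge\|p_k\|+\sigma\|g_k\|,\qquad \|d_k\|\ge\max\big\{\|g_k\|,\ \|p_{k+1}\|,\ \tfrac14\|v_k\|\big\}.
\end{equation}
Together with (F), this proves \eqref{eq:descent}.

Now let $I=\{a,\ldots,a+N-1\}$ be an $\epsilon$-window within one period. Its first $N-1$ iterations do not restart, and iteration $a+i$ has counter at least $i$. By \eqref{eq:speed} and \eqref{eq:rec}, $\|v_{a+i}\|\ge\sigma\epsilon(i+3)/4$ for $i\le N-2$. Summing \eqref{eq:descent} gives
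\[
S_I\ge\frac{\sigma^2\epsilon^2}{16}\sum_{i=0}^{N-2}(i+3)+\sigma\epsilon^2\ge\frac{\sigma^2\epsilon^2N^2}{32}. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:across}}
We first analyze one period along one eigenvector. Below, $b_k$ plays the role of the gradient of a quadratic model, and $e_k$ is the model error.

\begin{lemma}[One eigendirection]\label{lem:scalar}
Let $\lambda\in[-1,1]$ and $n\ge1$. Let real numbers satisfy $p_0=e_0=0$ and, for $0\le k<n$,
\begin{equation}\label{eq:scalar}
v_k=(1-\lambda)p_k-b_k-e_k,\qquad b_{k+1}=b_k+\lambda v_k,\qquad p_{k+1}=\beta_kv_k .
\end{equation}
Put
\[
W:=\sum_{k=0}^{n-2}|e_{k+1}-e_k|,\qquad B:=\max_{k\le n}|b_k-b_0|,\qquad D:=\sum_{k=0}^{n-1}\frac{v_k^2}{k+1}.
\]
If $\lambda\ge0$, then $|b_n|\le|b_0|+2W$ and
\[
b_0^2-b_n^2\ge2^{-12}B^2-5W(|b_0|+W),\qquad n^2b_n^2\le2^{14}(D+n^2W^2).
\]
If $\lambda<0$, then
\[
b_n^2-b_0^2\ge\tfrac12B^2-5W^2,\qquad n^2b_0^2\le64(D+n^2W^2).
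\]
\end{lemma}

\begin{proof}
Note that $|e_k|\le W$ for all $k<n$.

\smallskip\noindent{\bf Case $\lambda<0$.} With $u_k:=-v_k$, the recursion reads
\[
u_k=(1+|\lambda|)\beta_{k-1}u_{k-1}+b_k+e_k,\qquad b_{k+1}=b_k+|\lambda|u_k,
\]
where the term in $u_{k-1}$ is absent for $k=0$. Suppose that $|b_k|>W$ for some $k\le n$, and let $m$ be the first such index. By symmetry, assume $b_m>W$. Either $m=0$, or $b_m>b_{m-1}$ and hence $u_{m-1}>0$. By induction, $u_k\ge0$ and $b_{k+1}\ge b_k$ for $m\le k<n$. In all cases, therefore, $|b_k|\le\max\{W,|b_n|\}$ for $k\le n$.

If $|b_0|\le W$, the second claim is trivial. Also $B\le2W+|b_n|$, so $B^2\le2(b_n^2-b_0^2)+10W^2$, which is the first claim.

If $b_0>W$, then $b_k$ is nondecreasing, so $B=b_n-b_0$ and $b_n^2-b_0^2\ge B^2$. By \eqref{eq:rec}, $u_k\ge(b_0-W)(k+3)/4$. Thus $D\ge(b_0-W)^2n^2/32$, which gives the second claim.

\smallskip\noindent{\bf Case $\lambda\ge0$.} For real $a,p$ and $v=(1-\lambda)p-a$, direct expansion gives
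\begin{equation}\label{eq:energy}
(a^2+\lambda p^2)-\big((a+\lambda v)^2+\lambda v^2\big)=\lambda(1-\lambda)(v-p)^2+\lambda^2p^2\ge0 .
\end{equation}
So the linear map $(a,p)\mapsto(a+\lambda v,\beta_kv)$ is nonexpansive in the seminorm $(a^2+\lambda p^2)^{1/2}$.

Let $(\bar b_k,\bar p_k,\bar v_k)$ be the solution of \eqref{eq:scalar} with $\bar b_0=1$ and no errors. Set $e_n:=e_{n-1}$ and $a_k:=b_k+e_k$. The pair $(a_k,p_k)$ evolves by the map above, after which $e_{k+1}-e_k$ is added to its first entry. By linearity and nonexpansiveness, $|a_k-b_0\bar b_k|\le W$. Using $v_k=(1-\lambda)p_k-a_k$ and induction for the second bound below, we obtain
\begin{equation}\label{eq:pert}
|b_k-b_0\bar b_k|\le2W,\qquad |v_k-b_0\bar v_k|\le(k+1)W .
\end{equation}

We next estimate the error-free solution. Put $\tau:=\min\{1,\lambda n^2\}$. Nonexpansiveness gives $|\bar b_k|\le1$. Hence $|\bar v_k|\le k+1$, $|\bar p_k|\le k$ and
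\begin{equation}\label{eq:dev}
|1-\bar b_k|\le\min\{2,\lambda k^2\}\le2\tau\qquad(k\le n).
\end{equation}
Let $m$ be the largest integer in $[1,n]$ with $\lambda(m-1)^2\le\frac14$. Then $m^2\ge\min\{n^2,1/(4\lambda)\}$, so $\lambda m^2\ge\tau/4$. For $k<m$ we have $\bar b_k\ge\frac34$ and $\lambda|\bar p_k|\le\frac14$, so $-\bar v_k\ge-\bar p_k+\frac12$. By \eqref{eq:rec}, $-\bar v_k\ge(k+3)/8$ for these $k$, and therefore
\begin{equation}\label{eq:early}
\sum_{k<m}\frac{\bar v_k^2}{k+1}\ge\frac{m^2}{128}.
\end{equation}
Summing \eqref{eq:energy} along the error-free solution gives
\begin{equation}\label{eq:loss}
1-\bar b_n^2\ge\lambda\sum_{k<n}(1-\beta_k^2)\bar v_k^2\ge\frac{\lambda m^2}{128}\ge\frac{\tau}{512}.
\end{equation}

We now use the classical convex rate \cite{Nes83,SBC16}. For a convex function $h$ with $1$-Lipschitz gradient and a minimizer $y^*$, Algorithm~\ref{alg} without restart satisfies $h(y_n)-h(y^*)\le2\|y_0-y^*\|^2/(n+1)^2$. For $h(y)=\lambda y^2/2$ and $y_0=1$ we have $y_n=\bar b_n$, so $\lambda\bar b_n^2\le4/n^2$. Hence
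\begin{equation}\label{eq:nest}
n^2\bar b_n^2\le\min\{n^2,4/\lambda\}\le16m^2 .
\end{equation}

The bound $|b_n|\le|b_0|+2W$ follows from \eqref{eq:pert}. By \eqref{eq:pert} and \eqref{eq:dev}, $B^2\le8\tau b_0^2+8W^2$. With \eqref{eq:loss}, this gives
\[
b_0^2-b_n^2\ge\frac{\tau b_0^2}{512}-4W|b_0|-4W^2\ge2^{-12}B^2-5W(|b_0|+W).
\]
Finally, \eqref{eq:pert} and \eqref{eq:early} give $D\ge m^2b_0^2/256-n^2W^2$. By \eqref{eq:pert} and \eqref{eq:nest},
\[
n^2b_n^2\le32m^2b_0^2+8n^2W^2\le2^{14}(D+n^2W^2). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:across}]
Let $H:=\nabla^2f(x_a)$ and $\delta:=R\,\omega_{\{x_a\}}(2R)\le c_1\epsilon$. Denote by $\mathcal U$ the closed ball of radius $2R$ around $x_a$. By \eqref{eq:descent},
\[
\sum_{k\in I}\|d_k\|\le R .
\]
In Steps 1--4 we fix a period $t$ contained in $I$ and renumber its iterations as $0,\ldots,n-1$, where $n=q_t$. Thus $x_0=y_0$, $x_n=y_n$ and $\|g_0\|\ge\epsilon$. Put $S:=f(x_0)-f(x_n)$.

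\smallskip\noindent{\bf Step 1: reduction to one dimension.}
Let $\ell:=\sum_{k<n}\|d_k\|\le R$. Since $\|g_k\|\le\|d_k\|$, all $x_k$ and $y_k$ with $k\le n$ are within distance $\ell$ of $x_0$. We have $z_{k+1}=x_{k+1}$ for $k\le n-2$. By \eqref{eq:speed}, $\|z_n-y_n\|\le\|p_{n-1}\|+\|g_{n-1}\|\le\ell$. Moreover, $\|x_0-x_a\|+\ell\le R$, where $x_a$ still denotes the first point of $I$. Hence the convex hull in (R2) lies in $\mathcal U$ and within distance $2\ell$ of $x_0$.

Define $e(u):=\nabla f(u)-g_0-H(u-x_0)$. This map vanishes at $x_0$ and is $\omega_{\{x_a\}}(2R)$-Lipschitz on $\mathcal U$. Therefore
\begin{equation}\label{eq:err}
\|e(u)\|\le2\delta\ \text{ on the hull},\qquad\|e(y_n)\|\le\delta,\qquad\sum_{k=0}^{n-2}\|e(x_{k+1})-e(x_k)\|\le\delta .
\end{equation}
Put $b_k:=g_0+H(y_k-x_0)$. Then $b_0=g_0$, $g_n=b_n+e(y_n)$ and, for $k<n$,
\[
v_k=p_k-Hp_k-b_k-e(x_k),\qquad b_{k+1}=b_k+Hv_k .
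\]
In an orthonormal eigenbasis of $H$, each coordinate obeys \eqref{eq:scalar}; the value of $p_n$ plays no role there. By Minkowski's inequality and \eqref{eq:err}, the quantities $W_i$ of the coordinates satisfy $\sum_iW_i^2\le\delta^2$.

\smallskip\noindent{\bf Step 2: the restart forces a change in the gradient.}
Let $\mathcal B:=\max_{k\le n}\|b_k-b_0\|$. Each point that spans the hull is $y_0$ or has the form $y_{k+1}+\beta(y_{k+1}-y_k)$ with $k<n$ and $\beta\in[0,1]$. So $\|H(u-x_0)\|\le3\mathcal B$ on the hull. By (R2) and \eqref{eq:err}, $\gamma\|g_0\|<3\mathcal B+2\delta$. If $c_1\le\gamma/8$, it follows that
\begin{equation}\label{eq:B}
\mathcal B\ge\gamma\|g_0\|/4 .
\end{equation}

\smallskip\noindent{\bf Step 3: the potential decreases.}
Write $\Psi(u):=\|\Pi_+u\|^2-\|\Pi_-u\|^2$. Summing Lemma~\ref{lem:scalar} over the coordinates and using the Cauchy--Schwarz inequality gives
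\[
\Psi(b_0)-\Psi(b_n)\ge2^{-12}\mathcal B^2-5\delta(\|g_0\|+\delta).
\]
Also $|\Psi(g_n)-\Psi(b_n)|\le2\delta(\|g_0\|+\mathcal B)+\delta^2$, and $2\delta\mathcal B\le2^{-13}\mathcal B^2+2^{13}\delta^2$. Hence
\[
\Psi_t-\Psi_{t+1}\ge2^{-13}\mathcal B^2-2^{14}\delta(\|g_0\|+\delta).
\]
We have $\delta\le c_1\|g_0\|$. Choose $c_1:=2^{-33}\gamma^2$. Then \eqref{eq:B} gives $\Psi_t-\Psi_{t+1}\ge2^{-18}\gamma^2\|g_0\|^2$.

Lemma~\ref{lem:scalar} and \eqref{eq:err} also give $\|\Pi_+g_n\|\le\|\Pi_+g_0\|+3\delta$. Thus
\[
\Gamma_t^2\le\epsilon^2+2\|g_0\|^2+18\delta^2\le4\|g_0\|^2 .
\]
This proves the first inequality in \eqref{eq:two}.

\smallskip\noindent{\bf Step 4: the function value decreases.}
For $k\le n-2$, \eqref{eq:speed} gives
\[
\|v_k\|^2-\|p_k\|^2\le2\|g_k\|\|v_k\|\le8\|g_k\|\|d_k\| .
\]
For $n\ge2$, summing and using \eqref{eq:descent} yields
\[
\|v_{n-2}\|^2+\sum_{k=0}^{n-3}(1-\beta_k^2)\|v_k\|^2\le8S/\sigma .
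\]
Moreover, $\|v_{n-1}\|^2\le2\|p_{n-1}\|^2+2\|g_{n-1}\|^2\le18S/\sigma$, also when $n=1$. Therefore
\[
\sum_{k<n}\frac{\|v_k\|^2}{k+1}\le26S/\sigma .
\]
Summing the remaining bounds of Lemma~\ref{lem:scalar} over the coordinates gives
\[
n^2\big(\|\Pi_+b_n\|^2+\|\Pi_-b_0\|^2\big)\le2^{14}\big(26S/\sigma+n^2\delta^2\big).
\]
Since $\|g_n-b_n\|\le\delta\le\epsilon$, we get $n^2\Gamma_t^2\le C(S+n^2\epsilon^2)$. By \eqref{eq:quadratic}, $n^2\epsilon^2\le CS$. This proves the second inequality in \eqref{eq:two}.

\smallskip\noindent{\bf Step 5: counting the periods.}
The periods contained in $I$ are consecutive, and $\Psi_t$ decreases along them. By definition,
\[
\Psi_{t+1}\le\Gamma_t^2,\qquad\Psi_t\ge-\Gamma_t^2,\qquad\Gamma_t\ge\epsilon .
\]
For $i\ge0$, let $T_i$ be the set of these periods with $2^i\epsilon\le\Gamma_t<2^{i+1}\epsilon$. Suppose $|T_i|\ge2$, and let $t'<t''$ be its first and last elements. By \eqref{eq:two},
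\[
(|T_i|-2)\,c\,4^i\epsilon^2\le\Psi_{t'+1}-\Psi_{t''}\le2\cdot4^{i+1}\epsilon^2 .
\]
So $|T_i|\le C$ for every $i$, and $\sum_t\Gamma_t^{-2}\le C\epsilon^{-2}$. By the Cauchy--Schwarz inequality and \eqref{eq:two},
\[
\sum_tq_t\le\Big(\sum_tq_t^2\Gamma_t^2\Big)^{1/2}\Big(\sum_t\Gamma_t^{-2}\Big)^{1/2}\le\frac{C\sqrt{S_I}}{\epsilon}.
\]
The other iterations of $I$ form at most two windows, each within one period. By \eqref{eq:quadratic}, each has length at most $C\sqrt{S_I}/\epsilon$. This proves \eqref{eq:window}.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}
Since $\omega_A\le2$, the radius $\epsilon/2$ always satisfies the hypothesis. The right side of \eqref{eq:general} decreases in $r$, so we may assume $r\ge\epsilon/2$. Put $S_*:=c_1\sigma\epsilon r$, so that $\sqrt{S_*}/\epsilon\ge c$.

Let $J\subseteq I$ be a nonempty window with $S_J\le S_*$. Its radius $R=S_J/(\sigma\epsilon)$ is at most $c_1r\le r/2$. Hence $R\,\omega_A(2R)\le c_1r\,\omega_A(r)\le c_1\epsilon$, and Lemma~\ref{lem:across} gives $|J|\le C\sqrt{S_J}/\epsilon$.

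Now split $I$ from left to right. Take the longest initial window of the remaining iterations whose decrease is at most $S_*$; it may be empty. If it does not exhaust $I$, remove it together with the next iteration, and repeat. Each removed group has decrease greater than $S_*$, so there are at most $S_I/S_*$ groups. The final window has decrease at most $\min\{S_*,S_I\}$. Therefore
\[
|I|\le\frac{S_I}{S_*}\Big(1+\frac{C\sqrt{S_*}}{\epsilon}\Big)+\frac{C\sqrt{S_I}}{\epsilon}
\le C\Big(\frac{S_I}{\epsilon\sqrt{S_*}}+\frac{\sqrt{S_I}}{\epsilon}\Big).
\]
This is \eqref{eq:general}. For \eqref{eq:holder}, apply it to the $\epsilon$-windows that start at iteration $0$, with $S_I\le\Delta$ and $r=(\epsilon/\rho)^{1/(1+\nu)}$. If $\rho=0$, let $r\to\infty$. \qed

\section{Proofs of Theorems~\ref{thm:conv}, \ref{thm:value} and~\ref{thm:var}}\label{app:KL}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
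By \eqref{eq:descent}, $f(x_k)$ is strictly decreasing and $\sum_k\|g_k\|^2<\infty$. The iterates are bounded, so they have a cluster point $x^*$. It is critical, and $\Delta_k\downarrow0$.

Let \eqref{eq:KL} hold on the ball of radius $\varrho$ around $x^*$, and put $\varphi(s):=s^\theta/(\theta\sqrt{2\mu})$. If $x_k$ lies in this ball, then concavity of $\varphi$, \eqref{eq:descent} and \eqref{eq:KL} give
\[
\varphi(\Delta_k)-\varphi(\Delta_{k+1})\ge\varphi'(\Delta_k)\,\sigma\|g_k\|\|d_k\|\ge\sigma\|d_k\| .
\]
Choose $k_0$ with $\|x_{k_0}-x^*\|+\varphi(\Delta_{k_0})/\sigma<\varrho$. By induction, all later iterates stay in the ball. So the sequence has finite length, it converges to $x^*$, and
\begin{equation}\label{eq:length}
\|x_k-x^*\|\le\sum_{i\ge k}\|d_i\|\le\varphi(\Delta_k)/\sigma\qquad(k\ge k_0).
\end{equation}
Finally, $y_{k+1}=x_k-g_k/L\to x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
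Take $k_0$ large enough that \eqref{eq:KL} holds on $A:=\{x_k:k\ge k_0\}$. For $i\ge0$, put
\[
s_i:=2^{-i}\Delta_{k_0},\qquad I_i:=\{k\ge k_0:\ s_i/2<\Delta_k\le s_i\},\qquad\epsilon_i:=\sqrt{2\mu}\,(s_i/2)^{1-\theta}.
\]
Each nonempty $I_i$ is an $\epsilon_i$-window with decrease at most $s_i$. For $k\in I_i$, we have $\Delta_k\le s_i$ and $k-k_0<|I_0|+\cdots+|I_i|$.

Let $\theta=\frac12$, so that $\epsilon_i=\sqrt{\mu s_i}$. By continuity of the Hessian at $x^*$, we can enlarge $k_0$ so that $\omega_A(\sqrt{s_0/\mu})\le\mu$. Then $r=\sqrt{s_i/\mu}$ satisfies $r\,\omega_A(r)\le\epsilon_i$, and \eqref{eq:general} gives $|I_i|\le C\sqrt{L/\mu}$. For $k\in I_i$ it follows that $i+1\ge(k-k_0)/(C\sqrt{L/\mu})$, which proves the first claim.

Let $\theta<\frac12$, and let $\rho>0$ be a H\"older constant near $x^*$. For large $k_0$, the radii $r=(\epsilon_i/\rho)^{1/(1+\nu)}$ are small enough that $r\,\omega_A(r)\le\epsilon_i$. By \eqref{eq:general},
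\[
|I_i|=O\Big(s_i^{\,1-(1-\theta)\frac{4+3\nu}{2+2\nu}}+s_i^{\,\theta-\frac12}\Big)=O\big(s_i^{-1/\kappa}\big),
\]
because $1/\kappa=\max\{(1-\theta)\frac{4+3\nu}{2+2\nu}-1,\ \frac12-\theta\}$. Summing the geometric series gives $k-k_0=O(s_i^{-1/\kappa})$ for $k\in I_i$. Hence $\Delta_k=O(k^{-\kappa})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By \eqref{eq:length}, $\|x_k-x^*\|=O(\Delta_k^\theta)$. Now apply Theorem~\ref{thm:value}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
Let $x_k,y_k$ be the iterates of Algorithm~\ref{alg} without restart on the linear function $u\mapsto-\epsilon u$, started at $0$. Then $v_0=\epsilon$ and $v_k=\epsilon(k+3)/4$ for $k\ge1$. Thus
\[
y_{k+1}=x_k+\epsilon,\qquad x_{k+1}=z_{k+1}=y_{k+1}+h_k,\qquad h_k:=\epsilon k/4 .
\]
We modify the function only on the intervals $J_k:=[y_{k+1},x_{k+1}]$ and beyond the last one used.

Fix a smooth function $\psi\ge0$ with support in $(0,1)$ and $\int\psi=1$. Let $M\ge1$ bound $\psi$, $|\psi'|$ and $|\psi''|$. Put
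\[
k_0:=\big\lceil8M\big(1+(\rho\epsilon)^{-1/2}\big)\big\rceil,\qquad N:=\lfloor\Delta/(6\epsilon^2)\rfloor .
\]
For small $\epsilon$, we have $k_0<N$ and $\epsilon^2k_0^2\le\Delta/2$. Define $f$ by $f(0)=0$ and
\[
f'(u)=\begin{cases}
-\epsilon+\epsilon\big(1-\tfrac4k\big)\,\psi\big((u-y_{k+1})/h_k\big), & u\in J_k,\ k_0\le k<N,\\[3pt]
-\epsilon+2\epsilon\int_0^{(u-y_{N+1})/h_N}\psi(s)\,ds, & u\ge y_{N+1},\\[3pt]
-\epsilon, & \text{otherwise.}
\end{cases}
\]
This function is smooth and coercive. By the choice of $k_0$,
\[
|f''|\le\frac{2\epsilon M}{h_{k_0}}=\frac{8M}{k_0}\le1,\qquad|f'''|\le\frac{2\epsilon M}{h_{k_0}^2}=\frac{32M}{\epsilon k_0^2}\le\rho .
\]

The function decreases by $\epsilon^2$ over each interval $[x_k,y_{k+1}]$ with $k\le N$. Over $J_k$ it decreases by $\epsilon h_k$ if $k<k_0$, and by $4\epsilon h_k/k=\epsilon^2$ if $k_0\le k<N$. Hence $f(y_{k+1})\ge-\epsilon^2(k_0^2+2N)$ for all $k\le N$. Since $f'\ge-\epsilon$ everywhere, $f$ stays above $f(y_{k+1})-\epsilon h_k$ on $J_k$. It is increasing beyond $J_N$. Therefore
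\[
f(0)-\inf f\le\epsilon^2(k_0^2+3N)\le\Delta .
\]

For $k<N$, we have
\[
f'(x_k)=f'(y_k)=-\epsilon,\qquad y_k\le x_k<y_{k+1},\qquad f(z_{k+1})\le f(y_{k+1})<f(x_k)\le f(y_k).
\]
So none of the listed conditions calls for a restart. By induction, the first $N$ iterates on $f$ are exactly these points. \qed

\end{document}
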